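# The Price of Imperfect Linear Generalization in Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate edge features must be to help in online influence maximization. In the model of Wen, Kveton, Valko and Vaswani, every activation probability lies within $\rho$ of a linear function of $d$ known features. Their analysis covers $\rho=0$. We determine the minimax regret for every $\rho$ and every horizon. With $L$ nodes, $E$ edges, $n$ rounds and any fixed number of seeds, it is
$$L\cdot\min\Big\{n,\ \sqrt{Ln},\ \sqrt{dn}+(\rho\sqrt d\,E)^{1/3}n^{2/3}\Big\}$$
up to logarithmic factors. The lower bound holds on grids and on complete graphs. We also determine the price of not knowing $\rho$: for an algorithm that is optimal at $\rho=0$, the exponent $2/3$ becomes $3/4$. One algorithm, with one tuning parameter, attains the whole trade-off.

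## 1 Introduction

A marketer who gives a product to a few members of a social network hopes that word of mouth will carry it to many others. *Influence maximization* is the problem of choosing these seeds [2]. In the *independent cascade* model, each edge transmits influence with its own activation probability. When the probabilities are unknown, the marketer can learn them over repeated campaigns by watching which edges transmit.

A large network has too many edges to learn one at a time. Wen et al. [1] therefore give each edge a feature vector in $\mathbb R^d$, and assume that the probabilities are linear in the features up to a small uniform error $\rho$. Their algorithm IMLinUCB has regret $\tilde O(dLE\sqrt n)$ over $n$ rounds on a graph with $L$ nodes and $E$ edges. That theorem requires $\rho=0$, while their experiment on a real network has $\rho>0$. How small must $\rho$ be, and what is the best possible regret when it is larger?

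The theory of misspecified linear bandits suggests an answer. An error of $\rho$ on each edge can move the expected reward by order $\rho EL$. In a linear bandit, a model error is amplified by $\sqrt d$ and paid in every round [6, 7]. One would thus expect an extra regret of $L\rho\sqrt d\,En$, up to the point where it is better to discard the features. This expectation is wrong by a polynomial factor. Edges that many seed sets reach can be measured directly, and the remaining edges are spread too thinly for most seed sets to depend on many of them.

We make three contributions. First, we prove a lower bound in which the error costs $L(\rho\sqrt d\,E)^{1/3}n^{2/3}$. It persists when all activation probabilities are below any fixed constant. Second, we prove a lower bound on the trade-off between the regret under perfect features and the regret under imperfect ones. Third, we give an algorithm, IMHybrid, that matches both bounds up to logarithmic factors in $L$, $E$, $d$, $\rho$ and $n$ simultaneously, for any fixed number of seeds.

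## 2 Influence Maximization under the Independent Cascade Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $L\ge2$ nodes and at most $E$ edges, where $L\le E\le L^2$. Each edge $e$ is *live* independently with probability $w(e)$. A *source set* is a set $S$ of $K$ nodes. A node is *influenced* if it can be reached from $S$ along live edges. The *spread* $f(S,w)$ is the expected number of influenced nodes, and the *gap* of $S$ is $\max_{S'}f(S',w)-f(S,w)$.

We list the edges that leave influenced nodes in breadth-first order, with fixed tie-breaking. This gives the *transcript* $\tau=((e_1,y_1),(e_2,y_2),\dots)$, where $y_s$ indicates that $e_s$ is live. Whether there is an $s$-th edge, and which edge it is, is determined by $S$ and $y_1,\dots,y_{s-1}$. Given these, $y_s$ is Bernoulli with mean $w(e_s)$.

For a function $u$ on edges we write $u(\tau)=\sum_s u(e_s)$, taking $u=0$ outside its domain. We also write $\sigma(p)=p(1-p)$.

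## 3 Influence Maximization Semi-Bandit

### 3.1 Protocol

We use the protocol of [1]. The agent knows $\mathcal G$, $K$ and the horizon $n$, but not $w$. In round $t$ it plays a source set $S_t$ and observes the transcript of a fresh cascade from $S_t$.

### 3.2 Imperfect linear generalization

Each edge has a known feature vector $x_e\in\mathbb R^d$ with $\|x_e\|_2\le1$. Given a known $D\ge1$, we call $w$ *$\rho$-linear* if some $\theta^*$ with $\|\theta^*\|_2\le D$ satisfies
$$|w(e)-x_e^{\mathsf T}\theta^*|\le\rho\qquad\text{for all }e\in\mathcal E .$$
The errors are otherwise arbitrary.

### 3.3 IMHybrid algorithm

IMHybrid is a phased elimination algorithm. Its parameter $B$ sets the regret, in units of $L$, that the agent accepts when the features are perfect. It does not take $\rho$ as input.

> **Algorithm 1: IMHybrid**
>
> **Input:** $\mathcal G$, $K$, features, $D$, $n$, $B$.
>
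> **Initialization:** $\mathcal A\leftarrow$ all source sets.
>
> **For** $\varepsilon=1,\frac12,\frac14,\dots$, as long as $\varepsilon\ge B/n$:
> 1. Set $m\leftarrow B\varepsilon$.
> 2. Estimate the spread $\hat f(S)$ of every $S\in\mathcal A$, playing only sets in $\mathcal A$. Use the procedure of Lemma 3 if $m\ge L$, and that of Lemma 4 otherwise.
> 3. Delete every $S$ with $\hat f(S)<\max_{\mathcal A}\hat f-2C_0L\varepsilon$, where $C_0=1007$.
>
> Then play any set in $\mathcal A$. Stop as soon as $n$ rounds have been played.

The procedure of Lemma 3 ignores the features. The procedure of Lemma 4 simulates cascades, using recorded outcomes on edges that are observed at least once in about $m$ rounds and the linear model on all other edges. The algorithm enumerates source sets, so it runs in polynomial time for fixed $K$.

### 3.4 Performance metrics

The regret $R(n)$ is the expected sum of the gaps of $S_1,\dots,S_n$. This is the metric of [1] with an exact oracle. The *minimax regret* $R^*(n)$ is the best worst-case regret over graphs, features and $\rho$-linear $w$, for given $L,E,K,d,\rho$ and $D=2$. The notation $\tilde O$ hides powers of $\iota=\log(2dDLn)$.

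## 4 Analysis

### 4.1 Aggregate misspecification

The error and the number of edges enter our bounds only through the *aggregate misspecification*
$$\Lambda=\rho\sqrt d\,E .$$
For intuition, suppose that $m$ candidate seeds have disjoint sets of uncertain edges. Each candidate owns about $E/m$ edges, and the features can conceal a change of about $\rho\sqrt d$ on each of them. So one candidate can have a hidden advantage of $\varepsilon L$, where $\varepsilon\approx\Lambda/m$. Finding it takes about $m/\varepsilon^2$ rounds. Setting this equal to $n$ gives $\varepsilon\approx(\Lambda/n)^{1/3}$.

### 4.2 Regret guarantees

Write $\Lambda_-=\Lambda/\sqrt{\log L}$.

**Theorem 1 (lower bound).** *Fix $K\ge1$ and $\omega\in(0,1]$. There is $c=c(K,\omega)>0$ such that the following holds for all $L\ge1/c$, $L\le E\le L^2$, $d\ge2$, $n\ge1$ and $\rho\ge0$, with $D=2$.*

*(a) There are a graph and features on which every algorithm has*
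$$R(n)\ \ge\ cL\min\big\{n,\ \sqrt{Ln},\ \sqrt{dn}+\Lambda_-^{1/3}n^{2/3}\big\}$$
*for some $\rho$-linear $w\le\omega$.*

*(b) For every $B\ge1$, there are a graph and features with the following property. If an algorithm has $R(n)\le LB$ for all $0$-linear $w\le\omega$, then it has*
$$R(n)\ \ge\ cLn\min\big\{1,\ L/B,\ \sqrt{\Lambda_-/B}\big\}$$
*for some $\rho$-linear $w\le\omega$.*

*If $E=L^2$, the graph can be taken to be complete. If $E=4L$, $\omega=1$ and $L$ is a square, it can be taken to be the grid, with edges in both directions.*

**Theorem 2 (upper bound).** *Let $B\ge\sqrt{\min\{d,L\}\,n}$. For every graph, all features, every $K$, every $\rho\ge0$ and every $\rho$-linear $w$, IMHybrid has*
$$R(n)=\tilde O\Big(K^2LB+Ln\min\big\{1,\ L/B,\ \sqrt{\Lambda/B}\big\}\Big).$$

The proofs are in Appendices A and B. The choice $B=\min\{\sqrt{Ln},\ \sqrt{dn}+\Lambda^{1/3}n^{2/3}\}$ makes the second term in Theorem 2 at most $LB$, which gives the minimax rate.

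**Corollary 1.** *For fixed $K$ and in the range of Theorem 1,*
$$R^*(n)=\tilde\Theta\Big(L\min\big\{n,\ \sqrt{Ln},\ \sqrt{dn}+\Lambda^{1/3}n^{2/3}\big\}\Big).$$

**Three regimes:** Table 1 shows where the error starts to matter and where the features stop helping. Between these thresholds, combining the linear model with direct measurement beats both of the natural rates. For example, take $\Lambda=\sqrt{L/n}$ and $d\le L^{1/3}$. The linear-bandit guess $L\Lambda n$ and the featureless rate are then both $L^{3/2}\sqrt n$, while the minimax regret is $L^{7/6}\sqrt n$.

| topology | regret is $L\sqrt{dn}$ for $\rho$ below | regret in between | regret is $L^{3/2}\sqrt n$ for $\rho$ above |
|---|---|---|---|
| worst graph with $E$ edges | $d/(E\sqrt n)$ | $L(\rho\sqrt d\,E)^{1/3}n^{2/3}$ | $L^{3/2}/(E\sqrt{dn})$ |
| grid | $d/(L\sqrt n)$ | $L^{4/3}(\rho\sqrt d)^{1/3}n^{2/3}$ | $\sqrt{L/(dn)}$ |
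| complete graph | $d/(L^2\sqrt n)$ | $L^{5/3}(\rho\sqrt d)^{1/3}n^{2/3}$ | $1/\sqrt{dLn}$ |

*Table 1: Minimax regret for fixed $K$ and $d\le L\le n$, up to logarithmic factors.*

**Unknown error:** Theorems 1(b) and 2 match for every admissible $B$. For $d\le L$, an algorithm that is optimal under perfect features has $B\approx\sqrt{dn}$. Its worst-case regret under error $\rho$ is then at least of order
$$L\sqrt{\rho E}\;n^{3/4},$$
until this reaches $\min\{Ln,\,L^2\sqrt{n/d}\}$. Hence no algorithm is minimax optimal for all $\rho$ at once.

**Tightness of the bound in [1]:** Wen et al. conjecture that their bound $\tilde O(dLE\sqrt n)$ is within a factor $\tilde O(\sqrt{dE})$ of tight. For fixed $K$, $\rho=0$ and $d\le\min\{L,n\}$, its distance from the minimax regret is the larger factor $E\sqrt d$. The number of edges matters only through the product $\rho E$.

**Scope:** We do not determine the dependence on $K$, and we do not treat the scaled regret of an approximate oracle. The lower bounds use worst-case errors, so they are consistent with the good empirical results in [1].

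### 4.3 Proof sketch

For Theorem 1, we build $m+1$ groups of nodes, each with about $E/m$ unlikely edges that lead toward one large audience. These edges can be observed only by seeding the group. We give the groups nearly orthogonal features, so that raising the probabilities of a single group is almost a linear change. A change of measure shows that the agent cannot find that group.

For Theorem 2, we play source sets drawn uniformly from those not yet evaluated. Call an edge *rare* if it is observed with probability below about $1/m$. An average cascade contains only $O(E/m)$ rare edges, so using the linear model on them costs about $L\Lambda/m$.

The agent must also know *which* source sets are predicted well. We therefore compute an uncertainty $u(e)$ for each rare edge, such that the mean of $\min\{1,u(\tau)\}$ controls the prediction error. This mean can be checked by simulation, and it is small for at least half of the sets. We accept those sets and repeat on the rest.

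Obtaining the optimal power of $d$ requires confidence intervals with no $\sqrt d$ factor, although each cascade chooses its observed edges adaptively. Lemma 7 provides them.

## 5 Related Work

**Influence maximization semi-bandits:** The model and the parameter $\rho$ are due to Wen et al. [1]. Without features, Wang and Chen [3] obtain regret $\tilde O(LE\sqrt n)$. Hu and Ghuge [5] obtain square-root dependence on the number of items in strongly monotone probing problems, which here corresponds to $\tilde O(L\sqrt{En})$. With perfect features, the results of Liu et al. [4] give $\tilde O(dL\sqrt{En})$, and they remove the batch-size factor under a variance-modulated smoothness condition. Unlike IMHybrid, these algorithms need only an offline oracle. None of these analyses covers imperfect features, and we know of no earlier minimax characterization for $\rho>0$.

**Misspecified bandits and adaptation:** Ghosh et al. [8] test linearity and then choose between a linear and an unstructured algorithm. Lattimore et al. [6] obtain regret $\tilde O(\sqrt{dn}+\rho\sqrt d\,n)$ without knowing $\rho$, and Foster et al. [9] adapt to unknown errors in contextual bandits. Our use of nearly orthogonal features comes from Du et al. [7] and from [6].

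The change of measure in Lemma 2 is that of [10], with a favored action as in [11]. Once the relation $\varepsilon m\approx\Lambda$ is established, the exponents arise as they do in Lipschitz bandits [12] and in adaptation to unknown smoothness [13]. What is new here is that this relation governs cascades, both as a lower bound and as an upper bound on every graph.

**Techniques:** Separating known from unknown parts of a model goes back to [14]. Certifying a constant fraction of the candidates and recursing is used in active learning [15]. Lemma 5 is a stopped variant of variance-sensitive perturbation bounds such as those in [5, 16], and variance-aware regression for triggered arms appears in [4]. Lemma 7 combines predictable estimation weights, as in [17], with geometrically decreasing regularization, as in [18].

# Appendix

## A Proof of Theorem 1

**Definition 1.** An *$(m,k,r)$-haystack* consists of disjoint node sets $G_0,\dots,G_m$ called *groups*, $k$ edges called *rungs* leaving each group, a number $p\in(0,\frac1{4k}]$, and fixed probabilities on all other edges. Whenever the rungs of each $G_i$ have probability $(1+t_i)p$ with $t_i\in[0,1]$, we require:

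- **(H1)** No edge of positive probability enters a group from outside it.
- **(H2)** If $\varepsilon>0$ and $t_j\ge t_i+\varepsilon$ for all $i\ne j$, then every source set that misses $G_j$, or meets another group, has gap at least $r\varepsilon$.

**Lemma 1.** *There is $a=a(K,\omega)\in(0,1)$ with the following property. For $L\le E\le L^2$ and every integer $1\le m\le aL$, some graph with $L$ nodes and at most $E$ edges has an $(m,k,r)$-haystack with $k\ge aE/m$, $r\ge aL$, and all probabilities at most $\omega$. The graph can be taken to be complete, or the grid, in the cases listed in Theorem 1.*

Given a haystack and $\varepsilon\in(0,\frac12]$, let $w_0$ have $t_0=\varepsilon$ and all other $t_i=0$. For $1\le j\le m$, let $w_j$ agree with $w_0$ except that $t_j=2\varepsilon$. Let $R_j$ be the regret of a given algorithm under $w_j$.

**Lemma 2.** *If $m\ge16K\varepsilon^2\min\{n,\ R_0/(r\varepsilon)\}$, then $\max_{0\le j\le m}R_j\ge nr\varepsilon/4$.*

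The lemmas are proved in Sections A.2 and A.3.

### A.1 Proof of the theorem

Let $L\ge1/a$ and take the haystack of Lemma 1, with $m$ and $\varepsilon$ chosen below.

Pick unit vectors $z_1,\dots,z_m\in\mathbb R^{d-1}$. If $m\le d-1$, take them orthogonal. Otherwise take them with
$$|z_i^{\mathsf T}z_j|\le\gamma:=\sqrt{8\log L/d}\qquad(i\ne j).$$
Normalized random sign vectors achieve this with positive probability. Indeed, there are fewer than $L^2/2$ pairs, and by Hoeffding's inequality each fails with probability at most $2e^{-(d-1)\gamma^2/2}\le2L^{-2}$.

Set $x_e=(w_0(e),\,pz_i)$ if $e$ is a rung of $G_i$ with $i\ge1$, and $x_e=(w_0(e),0)$ otherwise. These vectors have norm at most $1$, and $w_0$ is $0$-linear with parameter $(1,0)$.

For $w_j$, use the parameter $(1,2\varepsilon z_j)$, of norm at most $\sqrt2$. It is exact except on the rungs of groups $G_i$ with $i\notin\{0,j\}$. There the error is
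$$2\varepsilon p\,|z_i^{\mathsf T}z_j|\le\frac{\varepsilon\gamma}{2k}\le\frac{\varepsilon m}{aE}\sqrt{\frac{2\log L}{d}} .$$
So all the $w_j$ are $\rho$-linear provided that
$$m\le d-1\quad\text{or}\quad\varepsilon m\le a\Lambda_-/2. \tag{1}$$

*Part (a).* Take
$$m=\Big\lfloor\min\big\{aL,\ n,\ \max\{d-1,\ (a^2\Lambda_-^2n)^{1/3}\}\big\}\Big\rfloor\ge1,\qquad\varepsilon=\sqrt{\frac{m}{16Kn}}\le\frac14 .$$
If $m>d-1$, then $m^3\le a^2\Lambda_-^2n$, so $\varepsilon m\le a\Lambda_-/4$. Thus (1) holds. Since $m=16K\varepsilon^2n$, Lemma 2 gives regret at least $aL\sqrt{mn}/(16\sqrt K)$. Substituting $m$ proves (a).

*Part (b).* Take
$$m=\Big\lfloor\min\big\{aL,\ B,\ \max\{1,\sqrt{\Lambda_-B}\}\big\}\Big\rfloor\ge1,\qquad\varepsilon=\frac{am}{16KB}\le\frac1{16}.$$
If $m>1$, then $m^2\le\Lambda_-B$, so $\varepsilon m\le a\Lambda_-/16$. Thus (1) holds. By assumption $R_0\le LB$, so $16K\varepsilon R_0/r\le16K\varepsilon B/a=m$. Lemma 2 gives regret at least $a^2Lnm/(64KB)$. Substituting $m$ proves (b). ∎

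### A.2 Proof of Lemma 1

Throughout, $a$ is sufficiently small, so that $L\ge1/a$ is large.

**General $E$ and the complete graph.** Let $s$ be an integer to be fixed below, and put
$$b=\min\{s,\lfloor E/L\rfloor\},\qquad H_1=\lceil5/\omega^2\rceil,\qquad H_2=\lceil K(2H_1+5)/\omega^2\rceil .$$
A *hub* is a node with edges to $s$ leaves of its own. The graph has the following parts.

- There are $b$ *collectors*, each with an edge to one common *prize hub*.
- Each of the $m+1$ groups has a *head* and $\lfloor s/(m+1)\rfloor$ *members*. The head has an edge to each member. Each member has a rung to each collector.
- Every head has edges to the same $H_1$ further hubs.
- There are $K-1$ *anchors*, each with edges to $H_2$ hubs of its own.

All edges other than rungs have probability $\omega$. We have $k=b\lfloor s/(m+1)\rfloor$, and we set $p=\omega/(4k)$.

For $m+1\le s$, the numbers of nodes and of non-rung edges are at most $C's$, where $C'=C'(K,\omega)\ge1$. Take $s=\lfloor L/(2C')\rfloor$ and pad with isolated nodes. There are at most $sb\le E/2$ rungs, so at most $E$ edges. Also $b\ge sE/L^2$, and hence $k\ge bs/(4m)\ge(s/L)^2E/(4m)$.

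Property (H1) is clear. For (H2), note that a head has spread between $5s$ and $(2H_1+5)s$, an anchor has spread at least $K(2H_1+5)s$, and any other node has spread at most $4s$. Let $A$ be the total spread of the anchors. The anchors together with a head have spread at least $A+5s$, since they reach disjoint sets of nodes.

Spread is subadditive. So a set that omits an anchor has spread at most $A$, and the anchors together with a node that is not a head have spread at most $A+4s$. All these sets have gap at least $s$.

It remains to compare heads. The spread of a head is one and the same function of its rung probability, for every group. By multilinearity, its derivative is the sum over the group's rungs of the expected gain from making that rung live rather than dead.

Fix a rung. With probability at least $\omega^2/2$, its member is influenced, the group's other rungs are dead, and its collector's edge to the prize hub is live. Here we used $(1-2p)^{k-1}\ge\frac12$. On this event the expected gain is at least $\omega s$. The derivative is therefore at least $k\omega^3s/2$, and an increase of $\varepsilon p$ adds at least $\omega^4s\varepsilon/8$. So (H2) holds with $r=\omega^4s/8$.

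For the complete graph, take $E=L^2$ and give every missing edge probability $0$.

**The grid.** Let $s$ be the largest odd integer that is at most $\sqrt L/(2K)$. We may assume $s\ge\max\{9,K\}$. Place an $s\times s$ square and $K-1$ rectangles of size $s\times2s$ side by side. Inside the square, define three disjoint sets.

- The left comb is column $1$, together with columns $2,\dots,s-2$ of the rows $\equiv1\pmod 4$.
- The right comb is column $s$, together with columns $3,\dots,s-1$ of the rows $\equiv3\pmod4$.
- The snake is the path along columns $2,\dots,s-1$ of the even rows. It passes from each even row to the next through the one free node of the odd row between them.

Each comb is connected and has at least $s^2/4$ nodes. Call them $U$ and $W$, with $|U|\ge|W|$. The snake has at least $s^2/3$ nodes, and among any four consecutive ones, at least one is adjacent to both combs.

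Let $k=\lfloor s^2/(12(m+1))\rfloor$ and $p=1/(4k)$. The groups are $m+1$ disjoint subpaths of the snake, with $4k$ nodes each. The rungs of a group are $k$ of its edges into $W$. Give probability $1$ to one edge from each group into $U$, and to all edges inside each group, comb and rectangle. All remaining edges have probability $0$. Then (H1) holds.

A source set that misses a rectangle influences at most $2s^2(K-2)+s^2+K\le2s^2(K-1)$ nodes, so its gap is at least $|U|$. Any other source set has one node in each rectangle and one further node. If that node is in no group, it adds at most $|U|$. If it is in $G_i$, it adds
$$4k+|U|+|W|\,q\big((1+t_i)p\big),\qquad\text{where } q(x)=1-(1-x)^k .$$
Since $q(0)=0$ and $q'\ge k/2$ on $[0,2p]$, (H2) holds with $r=|W|/8$. Finally, $s^2=\Theta(L/K^2)$ gives the required bounds on $k$ and $r$. ∎

### A.3 Proof of Lemma 2

We may assume $R_0<nr\varepsilon/4$, so the minimum in the hypothesis is $R_0/(r\varepsilon)$.

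Let $N_j$ count the rounds in which the source set meets $G_j$. Under $w_0$, by (H2), a round that meets some $G_j$ with $j\ge1$ costs at least $r\varepsilon$. A round meets at most $K$ groups. So the index $j\ge1$ that minimizes $\mathbb E_0N_j$ satisfies
$$\mathbb E_0N_j\le\frac{R_0}{r\varepsilon}\le\frac n4,\qquad\mathbb E_0N_j\le\frac{KR_0}{mr\varepsilon}\le\frac1{16\varepsilon^2}.$$

The weights $w_0$ and $w_j$ differ only on the rungs of $G_j$. By (H1), these are observed only in rounds counted by $N_j$. With $p'=(1+2\varepsilon)p\le\frac12$, one observation of a rung has relative entropy at most $(p'-p)^2/\sigma(p')\le8\varepsilon^2p$. By the chain rule, the relative entropy of the history under $w_0$ with respect to that under $w_j$ is at most $8\varepsilon^2pk\,\mathbb E_0N_j\le\frac18$.

By Pinsker's inequality the total variation distance is at most $\frac14$, so $\mathbb E_jN_j\le n/2$. By (H2), $R_j\ge nr\varepsilon/2$. ∎

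## B Proof of Theorem 2

Put $\delta=(2Ln)^{-3}$ and $N=\lceil CK\iota/\varepsilon^2\rceil$. Here and below, $C,C_1,C_2$ are sufficiently large absolute constants. By Hoeffding's inequality, $2L^K$ averages, each of $N$ independent $[0,1]$-valued variables, are all within $\varepsilon$ of their means with probability at least $1-\delta$.

In the next two lemmas, $\mathcal A$ is a family of source sets and $\varepsilon\in[1/n,1]$.

**Lemma 3.** *With at most $LN$ plays from $\mathcal A$, one can compute $\hat f$ such that, with probability at least $1-n^{-2}$, we have $|\hat f(S)-f(S,w)|\le L\varepsilon$ for all $S\in\mathcal A$.*

**Lemma 4.** *Let $d\le m<L$. There is a procedure, not depending on $\rho$, that always makes $\tilde O(K^2m/\varepsilon^2)$ plays from $\mathcal A$ and returns $\hat f$. If $C_1\iota^{3/2}\Lambda\le m\varepsilon$, then with probability at least $1-n^{-2}$, we have $|\hat f(S)-f(S,w)|\le C_0L\varepsilon$ for all $S\in\mathcal A$.*

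### B.1 Proof of the theorem

In every phase, $m=B\varepsilon\ge B^2/n\ge\min\{d,L\}$. So $m<L$ implies $m\ge d$, as Lemma 4 requires. With either procedure, the phase lasts $\tilde O(K^2B/\varepsilon)$ rounds. Let
$$\varepsilon_0=\min\Big\{L/B,\ \sqrt{C_1\iota^{3/2}\Lambda/B}\Big\}.$$
A phase with $\varepsilon\ge\varepsilon_0$ has $m\ge L$ or $m\varepsilon\ge C_1\iota^{3/2}\Lambda$. There are at most $1+\log_2n\le n$ phases. So with probability at least $1-1/n$, all phases with $\varepsilon\ge\varepsilon_0$ have error at most $C_0L\varepsilon$. The complementary event contributes at most $L$ to the regret.

On the good event, an optimal set survives each of these phases, and every survivor of such a phase has gap at most $4C_0L\varepsilon$. Later phases may be inaccurate, but they only shrink $\mathcal A$ and never empty it.

Hence every set played in phase $\varepsilon$ has gap at most $8C_0L\max\{\varepsilon,\varepsilon_0\}$. Every set played after the last phase has gap at most $8C_0L\max\{B/n,\varepsilon_0\}$. Both bounds are trivial when no accurate phase precedes the play. Summing over the first $n$ rounds gives
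$$R(n)\le\tilde O(K^2LB)+8C_0Ln\varepsilon_0 .$$
Together with $R(n)\le Ln$, this proves the theorem. ∎

### B.2 Proof of Lemma 3

For each node $v$ that belongs to a set in $\mathcal A$, devote $N$ separate rounds to playing one such set.

Fix $S=\{v_1,\dots,v_K\}\in\mathcal A$ and $j\le N$. Start with $Y_0=\emptyset$. Obtain $Y_i$ from $Y_{i-1}$ by adding the nodes that $v_i$ reaches along live paths avoiding $Y_{i-1}$, in the $j$-th round devoted to $v_i$. All edges needed for this were observed in that round.

This search reads the outgoing edges of each node at most once, and always from an independent sample. So $Y_K$ has the law of the influenced set of $S$. The values $|Y_K|$ are independent over $j$. Let $\hat f(S)$ be their average and apply Hoeffding's inequality. ∎

### B.3 Proof of Lemma 4

We write $\mathbb E_{S,w}$ for the expectation over a transcript from $S$ under $w$. For a distribution $\pi$ on source sets, $\mathbb E_\pi$ is the expectation over a fresh $S\sim\pi$ and a fresh transcript under the true weights. Quantities computed from earlier data are held fixed in these expectations.

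We need a perturbation bound and an estimator for rare edges.

**Lemma 5.** *Let $w,w'$ be any two weight functions, let $u\ge0$ and $\varepsilon\in(0,1]$, and suppose that*
$$|w(e)-w'(e)|\le\sqrt{\varepsilon\,u(e)\,\sigma(w(e))}+u(e)\qquad\text{for all }e .$$
*Then for every $S$ and every $[0,1]$-valued function $\phi$ of the transcript,*
$$|\mathbb E_{S,w}\phi-\mathbb E_{S,w'}\phi|\le\varepsilon+5\,\mathbb E_{S,w}\min\{1,u(\tau)\}.$$

**Lemma 6.** *Let $F\subseteq\mathcal E$, $\mu\in[1,2E]$ and $\varepsilon\in[1/n,1]$. There is a procedure that makes $\tilde O(d/\varepsilon^2)$ plays drawn from $\pi$ and returns $\hat w:F\to[0,1]$ and $u:F\to[0,\infty)$. Suppose that $\mathbb E_\pi\mathbf 1_F(\tau)\le\mu$ and $C_2\iota^{3/2}\rho\sqrt d\,\mu\le\varepsilon$. Then, with probability at least $1-2L\delta$,*
$$|\hat w(e)-w(e)|\le\sqrt{\varepsilon\,u(e)\min\{\sigma(w(e)),\sigma(\hat w(e))\}}+u(e)\quad\text{for all }e\in F, \tag{2}$$
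$$\mathbb E_\pi\min\{1,u(\tau)\}\le16\varepsilon. \tag{3}$$

Here $\mathbf 1_F(\tau)$ is the number of observed edges in $F$. The lemmas are proved in Sections B.4 and B.5.

**The procedure.** We make at most $\lfloor K\log_2L\rfloor+1$ passes. In each pass, all plays are drawn independently from the uniform distribution $\pi$ on the sets of $\mathcal A$ that have not yet been accepted.

1. Play $\lceil Cm\iota\rceil$ rounds. Call an edge *frequent* if it is observed in at least a fraction $1/m$ of them. Let $F$ be the set of all other edges.
2. Apply Lemma 6 to $F$ with $\mu=2E/m$.
3. Play $\lceil4mN\rceil$ rounds. For each $j\le N$, form a graph of live edges as follows. A frequent edge takes its $j$-th observed value from this step. An edge $e\in F$ takes an independent Bernoulli value with mean $\hat w(e)$.
4. For each remaining $S$, average over these $N$ graphs the number of influenced nodes and the quantity $\min\{1,u(\tau)\}$. If the second average is at most $200\varepsilon$, accept $S$ and let $\hat f(S)$ be the first.

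Missing observations, and estimates for sets that are never accepted, are set to $0$. Since $d\le m$, the number of plays is $\tilde O(K^2m/\varepsilon^2)$.

**Good events.** Fix a pass. By Chernoff bounds, with probability at least $1-\delta$, every frequent edge has observation probability at least $1/(2m)$ under $\pi$, and every edge of $F$ has observation probability at most $2/m$. Then $\mathbb E_\pi\mathbf 1_F(\tau)\le\mu$. For $C_1\ge2C_2$, the other hypothesis of Lemma 6 also holds, so (2) and (3) hold with probability at least $1-2L\delta$.

In Step 3, each frequent edge has at least $2N$ expected observations. With probability at least $1-\delta$, each has at least $N$.

Condition on Steps 1 and 2. Let $w'$ equal $w$ on frequent edges and $\hat w$ on $F$. We may generate Step 3 by giving each edge an independent tape of Bernoulli values and reading the next entry whenever the edge is observed. This has the correct law, because an edge enters a transcript before its value is read.

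The graphs built from the first $N$ tape entries are independent samples from $w'$. They coincide with the procedure's graphs whenever every frequent edge is observed $N$ times. Apply Hoeffding's inequality to the graphs built from the tapes. Except with further probability $\delta$, the averages in Step 4 are within $L\varepsilon$ of $f(S,w')$ and within $\varepsilon$ of
$$\Psi'(S):=\mathbb E_{S,w'}\min\{1,u(\tau)\}.$$
Over all passes, the failure probability is at most $2L^2(2L+3)\delta\le n^{-2}$.

**Accepted estimates are accurate.** An accepted set has $\Psi'(S)\le201\varepsilon$. By (2), Lemma 5 applies with the roles of $w$ and $w'$ exchanged. Taking $\phi$ to be the fraction of influenced nodes gives $|f(S,w)-f(S,w')|\le1006L\varepsilon$. So $\hat f(S)$ has error at most $1007L\varepsilon=C_0L\varepsilon$.

**Half of the sets are accepted.** By (3) and Markov's inequality, at least half of the remaining sets have $\mathbb E_{S,w}\min\{1,u(\tau)\}\le32\varepsilon$. For these sets, Lemma 5 with $\phi=\min\{1,u(\tau)\}$ gives $\Psi'(S)\le193\varepsilon$, so they are accepted. Since $|\mathcal A|\le L^K$, no set remains after the last pass. ∎

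### B.4 Proof of Lemma 5

Run the cascade under $w$, and put $\Psi=\mathbb E_{S,w}\min\{1,u(\tau)\}$. Let $M_s\in[0,1]$ be the expected value of $\phi$ if the cascade is continued under $w'$ after its first $s$ edges. Then $M_0=\mathbb E_{S,w'}\phi$ and
$$M_s-M_{s-1}=(y_s-w'(e_s))\Delta_s,$$
where $\Delta_s\in[-1,1]$ is determined by $y_1,\dots,y_{s-1}$.

Let $\nu$ be the length of the longest prefix of $\tau$ on which $u$ sums to at most $1$. The event $\{s\le\nu\}$ is also determined by $y_1,\dots,y_{s-1}$, and $\mathbb E\sum_{s\le\nu}u(e_s)\le\Psi$. Define
$$A=\mathbb E\sum_{s\le\nu}|w(e_s)-w'(e_s)|\,|\Delta_s|,\qquad Q=\mathbb E\sum_{s\le\nu}\sigma(w(e_s))\Delta_s^2 .$$
The conditional mean of $M_s^2-M_{s-1}^2$ is at least $\sigma(w(e_s))\Delta_s^2-2|w(e_s)-w'(e_s)|\,|\Delta_s|$. Summing over $s\le\nu$ gives $Q\le1+2A$. By the hypothesis and the Cauchy–Schwarz inequality,
$$A\le\sqrt{\varepsilon\Psi Q}+\Psi\le\frac{\varepsilon Q}4+2\Psi\le\frac\varepsilon4+\frac A2+2\Psi .$$
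Hence $|\mathbb EM_\nu-M_0|\le A\le\varepsilon/2+4\Psi$. Finally, $M_\nu=\phi$ unless $u(\tau)>1$, and this event has probability at most $\Psi$. ∎

### B.5 Proof of Lemma 6

We use the following regression bound, proved in Section B.6.

**Lemma 7.** *Let $F\subseteq\mathcal E$, $v\in(0,1]$, and let $T\ge1$ be an integer. Put*
$$J=\lceil5\log(D^2TE/v)\rceil,\qquad\kappa=\frac1{20\log(4dJ/\delta)} .$$
*There is a procedure that makes $O(JT\iota)$ plays drawn from $\pi$ and returns $\hat w:F\to[0,1]$ and $b:F\to[0,\infty)$. Suppose that $\sigma(w(e))\le v$ on $F$ and $\rho^2T\,\mathbb E_\pi\mathbf 1_F(\tau)\le v$. Then, with probability at least $1-\delta$,*
$$|\hat w(e)-w(e)|\le\rho+\sqrt{v\,b(e)}\quad\text{for all }e\in F,$$
$$\mathbb E_\pi\min\{1,b(\tau)\}\le(784J+1/\kappa)(J+1)\,d/T .$$

Let $I=\lfloor\log_2\mu\rfloor$ and $v_i=2^{-i}$ for $0\le i\le I$, so that $1/\mu\le v_I\le2/\mu$. Let $T=\lceil C\iota^3d/\varepsilon^2\rceil$. For these values, $J$, $1/\kappa$ and $I$ are $O(\iota+\log C)$. So for large $C$, the last bound in Lemma 7 is at most $\varepsilon^2/(I+1)$. For large $C_2$, the hypothesis of Lemma 6 gives $\rho\mu\sqrt T\le1$. Consequently
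$$\rho^2T\mu\le1/\mu\le v_i\qquad\text{and}\qquad\rho\le\varepsilon/\mu. \tag{4}$$

Start with $F_0=F$. At level $i=0,\dots,I$, apply Lemma 7 to $(F_i,v_i)$ with fresh plays, obtaining $\hat w_i$ and $b_i$. Put $g_i=2b_i+2\varepsilon^2/\mu$ on $F_i$. For $i<I$, let
$$F_{i+1}=\big\{e\in F_i:\ \sigma(\hat w_i(e))+\sqrt{v_ig_i(e)}\le v_i/2\big\}.$$
If level $i$ succeeds, then (4) gives
$$|\hat w_i-w|\le\sqrt{v_i\varepsilon^2/\mu}+\sqrt{v_ib_i}\le\sqrt{v_ig_i}\quad\text{on }F_i .$$
Since $\sigma$ is $1$-Lipschitz, $\sigma(w)\le v_{i+1}$ on $F_{i+1}$, so the hypotheses of Lemma 7 hold at the next level. All $I+1\le2L$ levels therefore succeed with probability at least $1-2L\delta$.

For $e\in F$, let $i$ be the last level with $e\in F_i$. Write $v=v_i$ and $g=g_i(e)$, and output
$$\hat w(e)=\hat w_i(e),\qquad u(e)=4g/\varepsilon .$$
Let $s=\min\{\sigma(w(e)),\sigma(\hat w(e))\}$. If $i<I$, then
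$$v/2<\sigma(\hat w(e))+\sqrt{vg}\le s+2\sqrt{vg}\le s+v/4+4g ,$$
so $v\le4s+16g$. If $i=I$, then $v\le2/\mu\le g/\varepsilon^2$. In both cases $\sqrt{vg}\le\sqrt{4gs}+4g/\varepsilon$, which proves (2).

For (3), note that $u(\tau)\le\frac8\varepsilon\sum_ib_i(\tau)+\frac{8\varepsilon}\mu\mathbf 1_F(\tau)$. Hence
$$\mathbb E_\pi\min\{1,u(\tau)\}\le\frac8\varepsilon\sum_{i=0}^I\mathbb E_\pi\min\{1,b_i(\tau)\}+8\varepsilon\le16\varepsilon .\qquad∎$$

### B.6 Proof of Lemma 7

The procedure first builds matrices $V_0,\dots,V_J$, and then estimates the weights from fresh plays.

**The matrices.** Let $V_0=TE\,\mathbf I$. Once $V_0,\dots,V_j$ are known, put
$$\ell_j(e)=\sum_{i\le j}x_e^{\mathsf T}V_i^{-1}x_e\qquad(e\in F).$$
The *$j$-prefix* of a transcript is its longest prefix on which $\ell_j$ sums to at most $\kappa$. Let $Z_j(\tau)$ be the sum of $x_ex_e^{\mathsf T}$ over the edges of $F$ in the $j$-prefix, and let $\Sigma_j=T\,\mathbb E_\pi Z_j(\tau)$. Prefixes shrink as $j$ grows, so $\Sigma_{j+1}\preceq\Sigma_j$.

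For $j<J$, play $T$ rounds, let $\hat\Sigma_j$ be the sum of $Z_j$ over them, and set
$$V_{j+1}=\tfrac35(V_j+\hat\Sigma_j).$$
We claim that with probability at least $1-\delta/2$, for all $j<J$,
$$\Sigma_j\preceq V_j\qquad\text{and}\qquad\Sigma_j\preceq V_{j+1}\preceq\tfrac45(V_j+\Sigma_j). \tag{5}$$

We use the matrix Bernstein inequality [19, Theorem 1.4]. For independent centered symmetric $d\times d$ matrices $Y_t$ with $\|Y_t\|\le\kappa$ and $\|\sum_t\mathbb EY_t^2\|\le s$, it gives
$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2s+2\kappa x/3}\Big).$$

Clearly $\Sigma_0\preceq V_0$. Suppose that $\Sigma_j\preceq V_j$. The $T$ matrices $V_j^{-1/2}Z_jV_j^{-1/2}$ are positive semidefinite with trace at most $\kappa$, and their means sum to at most $\mathbf I$. Apply the inequality to their centered versions, with $s=\kappa$ and $x=\frac13$. Except with probability $2de^{-1/(20\kappa)}=\delta/(2J)$, we get
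$$-V_j/3\preceq\hat\Sigma_j-\Sigma_j\preceq V_j/3 .$$
Then
$$\Sigma_j\preceq\tfrac35\big(\tfrac23V_j+\Sigma_j\big)\preceq V_{j+1}\preceq\tfrac35\big(\tfrac43V_j+\Sigma_j\big)\preceq\tfrac45(V_j+\Sigma_j).$$
In particular $\Sigma_{j+1}\preceq V_{j+1}$, and (5) follows by induction. From now on, fix matrices that satisfy (5).

**The bound on $b$.** For every transcript,
$$\min\{\kappa,\ell_{j+1}(\tau)\}-\min\{\kappa,\ell_j(\tau)\}\le\operatorname{tr}\big(V_{j+1}^{-1}Z_j(\tau)\big).$$
Indeed, the left side vanishes if $\ell_j(\tau)>\kappa$. Otherwise the $j$-prefix is all of $\tau$, and the right side equals $\ell_{j+1}(\tau)-\ell_j(\tau)$.

By (5), the right side has mean at most $d/T$. Since $\ell_0(\tau)\le1/T$, we obtain $\mathbb E_\pi\min\{\kappa,\ell_J(\tau)\}\le(J+1)d/T$. Set $b=784J\ell_J$. Then $\min\{1,b(\tau)\}\le(784J+1/\kappa)\min\{\kappa,\ell_J(\tau)\}$, which gives the second conclusion of the lemma.

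**The estimator.** Play $J$ fresh batches of $T$ rounds, indexed in the order $j=J-1,\dots,0$. Let $\Sigma'_j$ be the sum of $Z_j$ over batch $j$. The same batches serve all target edges.

Fix a target $e\in F$, and define residuals by
$$h_J=x_e,\qquad h_j=h_{j+1}-\Sigma'_jV_j^{-1}h_{j+1}.$$
Index by $i$ the observations $(e_i,y_i)$ such that $e_i\in F$ and the observation lies in the $j$-prefix of a transcript of batch $j$, for some $j$. Give such an observation the coefficient $a_i=x_{e_i}^{\mathsf T}V_j^{-1}h_{j+1}$. Both its inclusion and its coefficient are determined before $y_i$ is revealed.

The estimate is $\sum_ia_iy_i$. Since $\sum_ia_ix_{e_i}=x_e-h_0$,
$$\sum_ia_iy_i-x_e^{\mathsf T}\theta^*=\sum_ia_i\big(y_i-w(e_i)\big)+\sum_ia_i\big(w(e_i)-x_{e_i}^{\mathsf T}\theta^*\big)-h_0^{\mathsf T}\theta^*. \tag{6}$$

**The residuals contract.** Write $\|h\|_M^2=h^{\mathsf T}Mh$, and put
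$$q=V_j^{-1/2}h_{j+1},\qquad\Gamma=V_j^{-1/2}\Sigma_jV_j^{-1/2}\preceq\mathbf I,\qquad\Gamma'=V_j^{-1/2}\Sigma_j'V_j^{-1/2}.$$
Then $V_j^{-1/2}h_j=(\mathbf I-\Gamma')q$. The matrix $\Gamma'$ is independent of $q$, has mean $\Gamma$, and is a sum of independent matrices between $0$ and $\kappa\mathbf I$. So $\mathbb E[\Gamma'^2]\preceq\Gamma^2+\kappa\Gamma$.

We have $\kappa\le\frac12$, and $(1-x)^2+x/2\le1/(1+x)$ on $[0,1]$. Therefore, by (5),
$$\mathbb E\Big[\|h_j\|^2_{V_j^{-1}}\,\Big|\,h_{j+1}\Big]\le q^{\mathsf T}(\mathbf I+\Gamma)^{-1}q=\|h_{j+1}\|^2_{(V_j+\Sigma_j)^{-1}}\le\tfrac45\|h_{j+1}\|^2_{V_{j+1}^{-1}} .$$
With $z=\ell_J(e)\ge\|x_e\|^2_{V_J^{-1}}$, this gives $\mathbb E\|h_j\|^2_{V_j^{-1}}\le(4/5)^{J-j}z$.

The squared coefficients in batch $j$ have conditional expected sum $q^{\mathsf T}\Gamma q\le\|h_{j+1}\|^2_{V_j^{-1}}$. By (5), $V_{j+1}\preceq\frac85V_j$. Summing the geometric series gives
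$$\mathbb E\sum_ia_i^2\le8z .$$

**The error.** We bound the expected absolute value of each term on the right of (6).

- The first term is a martingale with second moment at most $8vz$, so it contributes at most $\sqrt{8vz}$.
- The expected number of observations is at most $JT\,\mathbb E_\pi\mathbf 1_F(\tau)$. By Cauchy–Schwarz, the second term contributes at most $\rho\sqrt{8zJT\,\mathbb E_\pi\mathbf 1_F(\tau)}\le\sqrt{8Jvz}$.
- The third term contributes at most $D\sqrt{TE}\,(4/5)^{J/2}\sqrt z\le\sqrt{vz}$, by the choice of $J$.

The total is at most $7\sqrt{Jvz}$. By Markov's inequality, with probability at least $\frac34$ the estimate is within $28\sqrt{Jvz}=\sqrt{v\,b(e)}$ of $x_e^{\mathsf T}\theta^*$.

Repeat the estimation independently, keeping the same matrices $V_j$. Let the number of repetitions be the smallest odd integer that is at least $8\log(2E/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the median has the same accuracy for every $e\in F$.

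Let $\hat w(e)$ be the median projected onto $[0,1]$. Since $|w(e)-x_e^{\mathsf T}\theta^*|\le\rho$, and projection does not increase the distance to $w(e)$, the first conclusion of the lemma follows. ∎
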